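\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\|#1\|}

\title{Estimating the error density of a functional autoregressive model without recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
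Residual-based estimators of the innovation density start from a consistent estimator of the autoregression function. We ask whether the density can still be recovered when the process is transient and this function cannot be learned. We construct an estimator which is strongly uniformly consistent, for every Lipschitz autoregression function, as soon as some lagged difference of the process is bounded on a set of times of positive upper density. For bounded perturbations of a matrix with algebraic entries, consistent estimation is possible if and only if each eigenvalue has modulus less than one or is a semisimple root of unity. For a ballistic process with isotropic Gaussian noise in $\R^d$, the minimax rate is $n^{-2/(d+4)}$.
\end{abstract}

\section{Introduction}

The law of the innovations of a time series is needed to check a model and to measure how much of the observed variability is really random. It is usually estimated in two stages: one fits the dynamics, and then treats the residuals as if they were the innovations.

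For parametric models the first stage is well understood. Liebscher \cite{Liebscher} studied the resulting kernel estimator in stationary nonlinear autoregressions. In linear autoregressions, unit roots and explosive roots can be allowed, because the coefficients remain estimable; see Engler and Nielsen \cite{EN} and Lagnoux et al.\ \cite{LNP}.

In nonparametric models, the first stage requires many observations near the points of interest. For independent data, Devroye et al.\ \cite{DFKK} and Gy\"orfi and Walk \cite{GW} derived universal consistency of residual density estimators from consistency of the regression estimator. For stationary autoregressions, M\"uller et al.\ \cite{MSW} and Selk and Neumeyer \cite{SN} obtained root-$n$ expansions of the residual distribution function. Karlsen and Tj{\o}stheim \cite{KT} extended kernel estimation of the dynamics to null recurrent chains. To our knowledge, the innovation law of a transient nonparametric autoregression has not been considered.

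\bigskip

We work with the model of Hilgert and Portier \cite{HP},
\begin{equation}\label{model}
X_n=f(X_{n-1})+\eps_n\qquad(n\ge1),
\end{equation}
where $X_n\in\R^d$, the function $f$ is unknown, and the $\eps_n$ are independent with unknown density $p$ and independent of $X_0$. These authors assume that
\begin{equation}\label{growth}
\norm{f(x)}\le r\norm{x}+C
\end{equation}
with $r<1$. They study the estimator
\begin{equation}\label{plugin}
\widetilde p_n(y)=\frac1n\sum_{i=1}^n i^{\alpha d}K\bigl(i^\alpha(X_i-F_{i-1}-y)\bigr),
\end{equation}
where $K$ is a compactly supported density, $\alpha>0$, and $F_i$ is a recursive kernel forecast of $f(X_i)$. Their main step is to show, under tail conditions on $p$, that the average prediction error $n^{-1}\sum_{i<n}\norm{F_i-f(X_i)}$ tends to zero. It relies on the process returning regularly to a fixed ball.

Our question is whether this step belongs to the problem or only to the method: \emph{can $p$ be estimated when no forecast of $f(X_i)$ is consistent?} Take for instance $f(x)=x+g(x)$, with a bounded drift $g$ that carries the process to infinity. Each ball is visited finitely often, and the fluctuations of $g$ along the path look like additional noise. The process does occasionally come back close to a recent position. But such returns occur preferentially where $g$ favours them, and the innovations that produce them are atypical. This selection bias depends on both unknowns and does not decrease with $n$.

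We show that the answer is nevertheless positive, and we determine how far it extends.
\begin{itemize}
\item A single estimator is strongly uniformly consistent under a return condition on the path, with no stability assumption on $f$ (Theorem \ref{main}). It covers every bounded Lipschitz drift $g$. On that class, (\ref{plugin}) fails whatever forecasts are used (Proposition \ref{nopred}).
\item If $f(x)-Ax$ is bounded and $A$ has algebraic entries, then $p$ is estimable exactly when each eigenvalue of $A$ has modulus less than one or is a semisimple root of unity (Theorem \ref{linear}). Under (\ref{growth}), it is estimable exactly when $r<1$ or $r=d=1$ (Corollary \ref{critical}). No growth of $g$ can be allowed (Theorem \ref{drift}).
\item For a ballistic process with isotropic Gaussian noise, an explicit estimator attains the minimax rate $n^{-2/(d+4)}$ (Theorem \ref{rate}).
\end{itemize}

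The closest earlier work is that of Adelman and Enriquez \cite{AE}. They point out the same bias for transient walks on a countable group, and recover the law of an i.i.d.\ random environment from its moments. Their argument uses exact returns and independence between sites. Here $f$ is an arbitrary deterministic function and exact returns never occur. We keep their use of moments, but apply it to the weights of closed paths. The other ingredients are the environment seen from the particle \cite{Kozlov} and a version of the entropy argument by which subexponential growth rules out nonconstant bounded harmonic functions \cite{Avez,KV}. For mixtures of recurrent chains, uniqueness statements go back to Diaconis and Freedman \cite{DF}. Our lower bounds exchange noise for oscillations of $f$, as is done for variance estimation in regression \cite{WBCL,SGWH,AL}.

\bigskip

Section 2 states the assumptions and the return condition. Section 3 constructs the estimator, Section 4 gives the limits of consistent estimation, and Section 5 treats Gaussian noise. The longer proofs are collected in four appendices.

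\section{Model assumptions and properties}

We write $\norm{x}$ for the Euclidean norm of $x$, $|x|_\infty$ for its maximum norm and $x^{(1)}$ for its first coordinate. We set $\uu=(1,0,\dots,0)$ and $\F_n=\sigma(X_0,\eps_1,\dots,\eps_n)$.

\medskip\noindent
{\sc Assumption [H1].} {\it The function $f$ is Lipschitz.}

\medskip\noindent
{\sc Assumption [H2].} {\it The density $p$ is positive and Lipschitz, with zero mean and a finite second moment.}

\medskip\noindent
Both hold in the setting of \cite{HP}. The Lipschitz constants are arbitrary and unknown.

\subsection{A return condition}

Let $\cR_0$ be the set of sequences $x=(x_n)_{n\ge0}$ with $\liminf\norm{x_n}<\infty$. For $q\ge1$, let $\cR_q$ be the set of sequences such that, for some $R<\infty$,
\begin{equation}\label{return}
\limsup_{n\to\infty}\frac1n\sum_{i=q}^n\ind_{\{\norm{x_i-x_{i-q}}\le R\}}>0 .
\end{equation}
Put $\cR=\bigcup_{q\ge0}\cR_q$. In each of the following examples, the path $X=(X_n)$ belongs to $\cR$ almost surely.

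\begin{example}[Stable models]\label{ex1}
If (\ref{growth}) holds with $r<1$, then
$(1-r)\sum_{i=1}^n\norm{X_i}\le\norm{X_0}+\sum_{i=1}^n(C+\norm{\eps_i})=O(n)$ a.s. Hence $X\in\cR_0$.
\end{example}

\begin{example}[Unit roots]\label{ex2}
For a real $d\times d$ matrix $A$, let $\cC(A)$ be the class of Lipschitz functions $f$ such that $f(x)-Ax$ is bounded. Suppose that $f\in\cC(A)$ and that
\begin{equation}\label{roots}
\begin{gathered}
\text{each eigenvalue of $A$ has modulus less than one}\\
\text{or is a semisimple root of unity.}
\end{gathered}
\end{equation}
This includes random walks with a state-dependent drift, cointegrated systems and seasonal unit roots. Let $q\ge1$ be a common multiple of the orders of these roots of unity. The matrices $B_k=A^k-A^{k-q}\ind_{\{k\ge q\}}$ then decay geometrically. With $\zeta_0=X_0$ and $\zeta_i=X_i-AX_{i-1}$, we have $X_i-X_{i-q}=\sum_{k=0}^iB_k\zeta_{i-k}$. Since $\sum_{i\le n}\norm{\zeta_i}=O(n)$ a.s., also $\sum_{i=q}^n\norm{X_i-X_{i-q}}=O(n)$. Markov's inequality gives $X\in\cR_q$.
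\end{example}

\begin{example}[The critical case on the line]\label{ex3}
Let $d=1$ and let (\ref{growth}) hold with $r=1$. The increments $v_i=|X_i|-|X_{i-1}|$ are at most $C+|\eps_i|$, and their partial sums are at least $-|X_0|$. Hence $\sum_{i\le n}|v_i|=O(n)$ a.s. Two of the three numbers $X_{i-2},X_{i-1},X_i$ have the same sign, and so differ by at most $|v_{i-1}|+|v_i|$. Therefore $X\in\cR_1\cup\cR_2$.
\end{example}

\subsection{The function $f$ seen from the path}\label{seen}

Fix $q\ge1$. Let $\Omega_q$ be the space of $q$-periodic sequences $\omega=(\omega_t)_{t\in\Z}$ of continuous maps of $\R^d$ into itself, with the topology of locally uniform convergence. We call its elements environments. Let $\Omega_{q,M}$ be the subspace where all the maps are $M$-Lipschitz. By Ascoli's theorem, its subsets $\{\max_t\norm{\omega_t(0)}\le B\}$ are compact, so it is locally compact. We denote by $P_{\omega,p}$ the law of the chain
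\begin{equation}\label{chain}
Y_t=0\quad(t\le0),\qquad Y_{t+1}=\omega_t(Y_t)+\eps_{t+1}\quad(t\ge0),
\end{equation}
driven by a noise with density $p$.

Given a sequence $x$ and a function $f$, define the residuals $e_i=x_i-f(x_{i-1})$. For $i\ge q$, let $(c_t)$ be the $q$-periodic sequence with $c_t=x_{i+t}$ for $-q<t\le0$, and put
\[
\omega^i_t(u)=f(c_t+u)-c_{t+1},\qquad y^i_t=x_{i+t}-c_t .
\]
Then
\begin{equation}\label{local}
y^i_t=0\quad(-q<t\le0),\qquad y^i_{t+1}=\omega^i_t(y^i_t)+e_{i+t+1}\quad(t\ge0).
\end{equation}
When $q=1$, the environment $\omega^i$ is simply $f$ with the origin moved to $x_i$.

\section{An estimator based on residual diagnostics}

\subsection{Construction}

We look for a candidate $(f',p')$ whose residuals behave like a sample from $p'$, independent of the shape of $f'$ near the current position. We do not try to make $f'$ close to $f$.

For an integer $M\ge1$, let $\Theta_M$ be the set of pairs $(f',p')$ such that $f'$ is $M$-Lipschitz with $\norm{f'(0)}\le M$, and $p'$ is an $M$-Lipschitz density with zero mean and second moment at most $M$. The density $p'$ may vanish. By Ascoli's theorem and the moment bound, $\Theta_M$ is compact for locally uniform convergence of $f'$ and uniform convergence of $p'$.

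Given a candidate in $\Theta_M$ and a sequence $x$, compute $e_i$ and $\omega^i$ from $f'$ as in Section \ref{seen}. A \emph{test} for $\Theta_M$ consists of an integer $T\ge1$, a function $b\in C_c(\R^{dT})$ with values in $[0,1]$, and weights $(a_i)_{i\ge0}$ of one of three kinds:
\begin{enumerate}
\item[(i)] $a_i=1$;
\item[(ii)] $a_i=a(\omega^i)\ind_{\{i\ge q\}}$, where $q\ge1$ and $a\in C_c(\Omega_{q,M})$ has values in $[0,1]$;
\item[(iii)] $a_i=(1-\norm{x_i-c}/\rho)^+$, where $c\in\mathbb{Q}^d$ and $\rho>0$ is rational.
\end{enumerate}
We restrict $a$ and $b$ to fixed countable families, dense for the uniform norm, and number the resulting tests $j=1,2,\dots$ The candidate \emph{passes test $j$ up to time $n$} if, for $0\le N\le n-T$,
\begin{equation}\label{test}
\Bigl|\sum_{i=0}^Na_i\Bigl(b(e_{i+1},\dots,e_{i+T})-\int b\,p'^{\otimes T}\Bigr)\Bigr|
\le 2^jMT\Bigl(1+\sum_{i=0}^Na_i\Bigr)^{2/3}.
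\end{equation}
We say that a pair \emph{fits} $x$ if, for some $M$, it belongs to $\Theta_M$ and passes all the tests for $\Theta_M$ at all times.

Let $\Theta_{M,n}$ be the set of candidates in $\Theta_M$ that pass all the tests up to time $n$ for the data $X_0,\dots,X_n$. It equals $\Theta_M$ when $M>n$. Let $M_n$ be the least $M$ for which $\Theta_{M,n}$ is nonempty, and choose
\begin{equation}\label{estimator}
(\widehat f_n,\widehat p_n)\in\Theta_{M_n,n}.
\end{equation}
The conditions (\ref{test}) are closed jointly in the data and the candidate. Thus $\Theta_{M,n}$ is compact, and the Kuratowski--Ryll-Nardzewski theorem provides a measurable choice in (\ref{estimator}).

\subsection{Strong uniform consistency}

The key fact is deterministic.

\begin{proposition}\label{unique}
Let $x\in\cR$. If $(f,p)$ and $(f',p')$ both fit $x$ and $p$ is positive, then $p'=p$.
\end{proposition}

\begin{proof}
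See Appendix B.
\end{proof}

\begin{theorem}\label{main}
Assume {\rm [H1]} and {\rm [H2]}. For any law of $X_0$,
\[
\sup_{y\in\R^d}|\widehat p_n(y)-p(y)|\longrightarrow0
\quad\text{a.s.\ on the event }\{X\in\cR\}.
\]
In particular, this convergence holds almost surely in Examples \ref{ex1}, \ref{ex2} and \ref{ex3}.
\end{theorem}

\begin{proof}
Take $M$ so large that the true pair belongs to $\Theta_M$. For this pair, $e_i=\eps_i$ and $a_i$ is $\F_i$-measurable. Fix a test. Let $S_N$ be the sum on the left of (\ref{test}), with $S_{-1}=0$, and put
\[
s_N=1+\sum_{i=0}^Na_i,\qquad L_N=\sum_{i=0}^Ns_i^{-2/3}(S_i-S_{i-1}).
\]
Splitting the indices modulo $T$ writes $L$ as a sum of $T$ martingales. Each has second moment at most $\E\sum_ia_is_i^{-4/3}\le\int_1^\infty s^{-4/3}\dd s=3$. Abel summation and Doob's inequality give
\[
\E\sup_Ns_N^{-2/3}|S_N|\le2\,\E\sup_N|L_N|\le4\sqrt3\,T<7T .
\]
So the probability that $(f,p)$ ever fails a test for $\Theta_M$ is at most $7/M$. Letting $M\to\infty$, we see that $(f,p)$ fits $X$ almost surely.

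On this event, the nondecreasing sequence $(M_n)$ is bounded, hence eventually equal to some $M$. The compact sets $\Theta_{M,n}$ decrease with $n$. Every limit point of $(\widehat f_n,\widehat p_n)$ lies in their intersection, and therefore fits $X$. If $X\in\cR$, its second component is $p$ by Proposition \ref{unique}.
\end{proof}

\subsection{Average prediction error}

Theorem \ref{main} cannot be obtained by improving the forecasts in (\ref{plugin}).

\begin{proposition}\label{nopred}
Let $X_0=0$ and let the noise be standard Gaussian. For any sequence of measurable forecasts $F_i=F_i(X_0,\dots,X_i)$, there is $f\in\cC(\Id)$ for which neither $n^{-1}\sum_{i<n}\norm{F_i-f(X_i)}$ nor $\norm{\widetilde p_n-p}_\infty$ tends to zero in probability.
\end{proposition}

\begin{proof}
See Appendix C.
\end{proof}

\section{The limits of consistent estimation}

We say that $p$ is \emph{estimable over} a class $\cC$ of functions if some sequence of estimators converges to $p$ uniformly in probability, for $X_0=0$, for every $f\in\cC$ and every $p$ satisfying [H2]. Each positive statement below is achieved by (\ref{estimator}), almost surely and for any $X_0$.

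Call $A$ \emph{Diophantine} if there is $\kappa>0$ such that, for each eigenvalue $\lambda$ of modulus one and each $k\ge1$,
\begin{equation}\label{dioph}
\lambda^k=1\quad\text{or}\quad|\lambda^k-1|\ge\kappa^k .
\end{equation}
By Liouville's inequality, every matrix with algebraic entries is Diophantine.

\begin{theorem}\label{linear}
Let $A$ be Diophantine. Then $p$ is estimable over $\cC(A)$ if and only if {\rm(\ref{roots})} holds.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{main} and Example \ref{ex2}. Necessity is proved in Appendix C.
\end{proof}

The answer is thus not determined by the moduli of the eigenvalues. In the plane, $p$ is estimable when $A$ is the rotation by a right angle, and it is not when $A$ is the rotation given by multiplication by $(3+4\mathrm{i})/5$. Indeed, the only roots of unity in $\mathbb{Q}(\mathrm{i})$ are $\pm1$ and $\pm\mathrm{i}$.

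\begin{corollary}\label{critical}
Fix $r\ge0$. The density $p$ is estimable over the class of Lipschitz functions satisfying {\rm(\ref{growth})} for some $C$ if and only if $r<1$ or $r=d=1$.
\end{corollary}

\begin{proof}
Examples \ref{ex1} and \ref{ex3} give sufficiency. If $r>1$, the class contains $\cC(r\,\Id)$. If $r=1$ and $d\ge2$, it contains $\cC(A)$, where $A$ multiplies the first two coordinates by $(3+4\mathrm{i})/5$ and annihilates the others. Theorem \ref{linear} applies in both cases.
\end{proof}

Nor can the boundedness of the drift be relaxed.

\begin{theorem}\label{drift}
Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing. The density $p$ is estimable over the class of Lipschitz functions with $\norm{f(x)-x}=O(\psi(\norm{x}))$ if and only if $\psi$ is bounded.
\end{theorem}

\begin{proof}
For bounded $\psi$, the class is $\cC(\Id)$. The converse is proved in Appendix C.
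\end{proof}

\begin{remark}
Positivity cannot be removed from [H2], even over $\cC(\Id)$. To see this, apply Lemma \ref{hide} below to a compactly supported $p$ and $f_0(x)=x+c\uu$ with $c$ large.
\end{remark}

\section{The minimax rate for Gaussian noise}

Let $\mathcal B$ be the class of functions $f(x)=x+g(x)$ where $g$ is $1$-Lipschitz, $\norm{g}\le3$ and $g^{(1)}\ge1$. The process then escapes at linear speed. Let $X_0=0$, and let $p=\varphi_{\sigma^2}$ be the density of $\mathcal N(0,\sigma^2\Id)$, with $\sigma^2\in[1,2]$.

In this case the selection bias can be computed. Put $\Delta_i=X_i-X_{i-1}$ and $\theta_i=g(X_i)$. Given the past, the density of $\Delta_{i+1}$ at the origin is $p(\theta_i)$, and after such a stall the next increment has mean $\theta_i$. The gradient of the same density at the origin is $p(\theta_i)\theta_i/\sigma^2$. So the unknown weights cancel in a ratio, as in Tweedie's formula \cite{Efron}.

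Let $K$ be a bounded symmetric density supported by the unit ball, and $K_\delta=\delta^{-d}K(\cdot/\delta)$. Let $L$ be a bounded function supported by the unit ball such that $\int LP=\partial_1P(0)$ for all polynomials $P$ of degree at most $6$. One can take for $L$ a polynomial restricted to the ball. With $\delta=n^{-1/(d+4)}$ and $h=\delta^{d/(d+2)}$, set
\[
U_n=\frac1n\sum_{i=1}^{n-2}K_\delta(\Delta_{i+1})\,\Delta_{i+2}^{(1)},
\qquad
V_n=\frac1{nh^{d+1}}\sum_{i=1}^{n-2}L(\Delta_{i+1}/h).
\]
Let $\widehat\sigma_n^2$ be the point of $[1,2]$ nearest to $U_n/V_n$, and $\widehat\sigma_n^2=1$ if $V_n=0$.

\begin{theorem}\label{rate}
There are constants $0<c\le C<\infty$ such that, for all $n\ge3$,
\[
c\,n^{-2/(d+4)}\le\inf_{\widetilde\sigma_n^2}\,\sup\,\E|\widetilde\sigma_n^2-\sigma^2|
\le\sup\,\E|\widehat\sigma_n^2-\sigma^2|\le C\,n^{-2/(d+4)}.
\]
The suprema are over $f\in\mathcal B$ and $\sigma^2\in[1,2]$, and the infimum is over all estimators based on $X_0,\dots,X_n$. The minimax risk for $p$ in the uniform norm has the same order.
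\end{theorem}

\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
For $d=1$ the rate is $n^{-2/5}$. In regression on a bounded interval with a uniform design and a Lipschitz mean, the variance is estimable at rate $n^{-1/2}$ \cite{SGWH}. Transience therefore has a polynomial cost, even for a single unknown noise parameter.
\end{remark}

\section{Conclusion}

The innovation density of a functional autoregressive model can be recovered in situations where the autoregression function cannot be predicted. Short returns of the path to its recent positions are enough, although they are a biased sample. For bounded perturbations of a Diophantine matrix, for the growth condition (\ref{growth}) and for the size of the drift, this mechanism covers all the classes on which consistent estimation is possible.

The estimator (\ref{estimator}) is not meant for computation, and Theorem \ref{main} gives no rate. The minimax rate for a nonparametric $p$ in the transient case remains open. We also do not know whether condition (\ref{dioph}) can be removed from Theorem \ref{linear}.

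\appendix
\section*{Appendix A}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}

We show here that a mixture of the chains (\ref{chain}) determines the noise, provided that it grows subexponentially.

\begin{lemma}\label{mixture}
Let $p$ and $p'$ be bounded continuous densities, with $p$ positive. Let $\Pi$ and $\Pi'$ be probability measures on $\Omega_q$ such that
\[
Q:=\int P_{\omega,p}\,\Pi(\dd\omega)=\int P_{\omega,p'}\,\Pi'(\dd\omega).
\]
If $T^{-1}\log(1+\norm{Y_T})\to0$ in $Q$-probability, then $p'$ is a translate of $p$.
\end{lemma}

\begin{proof}
\emph{Step 1: the weights of loops.}
For a path $\gamma=(y_1,\dots,y_T)$, with $y_0=0$, put
\[
W_\gamma(\omega)=\prod_{t=0}^{T-1}p\bigl(y_{t+1}-\omega_t(y_t)\bigr),
\]
and define $W'_\gamma$ in the same way with $p'$. The functions $\gamma\mapsto\int W_\gamma\,\dd\Pi$ and $\gamma\mapsto\int W'_\gamma\,\dd\Pi'$ are continuous densities of the same law. They therefore agree at every $\gamma$.

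Call $\ell$ a loop if its length is a multiple of $q$ and it ends at $0$. By periodicity, the concatenation of a loop $\ell$ and a path $\gamma$ has weight $W_\ell W_\gamma$. Hence, for all loops $\ell_1,\dots,\ell_k$, not necessarily distinct, and every path $\gamma$,
\begin{equation}\label{moments}
\int W_{\ell_1}\cdots W_{\ell_k}W_\gamma\,\dd\Pi=\int W'_{\ell_1}\cdots W'_{\ell_k}W'_\gamma\,\dd\Pi' .
\end{equation}
Let $Z(\omega)=(W_\ell(\omega))_\ell$ and $Z'(\omega)=(W'_\ell(\omega))_\ell$, where $\ell$ runs over the loops with rational coordinates. Both take values in a countable product of compact intervals. By (\ref{moments}) and the Stone--Weierstrass theorem, the image of $W_\gamma\,\dd\Pi$ under $Z$ equals the image of $W'_\gamma\,\dd\Pi'$ under $Z'$. Integrating over $\gamma$, we find that $(Z,Y)$ in the first model has the same law as $(Z',Y)$ in the second.

Since $p$ is positive, $W_\ell$ is bounded away from zero on each bounded set of rational loops of length $2q$. This is a Borel property of $Z$, so $Z'$ has it almost surely. By continuity, $W'_\ell$ is then positive on all loops of length $2q$. The first step of such a loop is arbitrary, so $p'$ is positive. The two models now satisfy the same assumptions, and Steps 2 and 3 apply to both.

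\emph{Step 2: given $Z$, only the endpoint is informative.}
Let $\Pi_z$ be the conditional law of $\omega$ given $Z=z$. For almost every $z$, it is carried by $\{Z=z\}$. The conditional density of $(Y_1,\dots,Y_T)$ given $Z=z$ is $\overline W_\gamma(z)=\int W_\gamma\,\dd\Pi_z$. Let $k_T(\omega,\cdot)$ and $\overline k_T(z,\cdot)$ be the densities of $Y_T$ obtained by integrating $W_\gamma(\omega)$ and $\overline W_\gamma(z)$ over $y_1,\dots,y_{T-1}$. Note that $k_T\le\norm{p}_\infty$.

Two paths $\gamma$ and $\tilde\gamma$ of length $T$ with the same endpoint $y$ can be completed to loops by the same continuation. So $W_\gamma/W_{\tilde\gamma}$ is a ratio of two loop weights. By continuity, it is constant on $\{Z=z\}$. Thus, if $Z(\omega)=z$,
\[
\overline W_\gamma(z)\,W_{\tilde\gamma}(\omega)=\overline W_{\tilde\gamma}(z)\,W_\gamma(\omega).
\]
Integrating over the intermediate points of $\tilde\gamma$ gives
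$\overline W_\gamma(z)\,k_T(\omega,y)=\overline k_T(z,y)\,W_\gamma(\omega)$.
Along the random path $\gamma=(Y_1,\dots,Y_T)$, we obtain
\[
\Lambda_T:=\frac{\overline W_\gamma(Z)}{W_\gamma(\omega)}\ge\frac{\overline k_T(Z,Y_T)}{\norm{p}_\infty}\quad\text{a.s.}
\]
Let $\eta>0$. The probability that $\norm{Y_T}\le e^{\eta T}$ and $\overline k_T(Z,Y_T)\le e^{-(d+1)\eta T}$ is $O(e^{-\eta T})$, because $\overline k_T(Z,\cdot)$ is the conditional density of $Y_T$. The probability that $\norm{Y_T}>e^{\eta T}$ tends to zero by assumption. Hence
\begin{equation}\label{small}
T^{-1}(-\log\Lambda_T)^+\longrightarrow0\quad\text{in probability.}
\end{equation}

\emph{Step 3: the predictive densities.}
Let $p_t=p(\cdot-\omega_t(Y_t))$, and let $\overline p_t$ be the conditional density of $Y_{t+1}$ given $(Z,Y_1,\dots,Y_t)$. Then $\Lambda_T=\prod_{t<T}\overline p_t(Y_{t+1})/p_t(Y_{t+1})$. Put $\alpha_t=\int\sqrt{p_t\overline p_t}\in(0,1]$. The process
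\[
H_T=\Lambda_T^{1/2}\Big/\prod_{t<T}\alpha_t
\]
is a martingale of mean one for the filtration $\sigma(\omega,Y_1,\dots,Y_T)$. Moreover,
\[
0\le\sum_{t<T}(1-\alpha_t)\le-\sum_{t<T}\log\alpha_t=\log H_T-\tfrac12\log\Lambda_T .
\]
By Markov's inequality and (\ref{small}), $T^{-1}\sum_{t<T}(1-\alpha_t)$ tends to zero in probability. Being bounded, it also tends to zero in mean.

For two densities $u,v$, let $\mathsf d(u,v)=\inf_a\norm{\sqrt u-\sqrt{v(\cdot-a)}}_{L^2}$. This is a pseudometric, and $\mathsf d(\overline p_t,p)^2\le2(1-\alpha_t)$. Therefore
\[
\frac1T\sum_{t<T}\E\,\mathsf d(\overline p_t,p)^2\longrightarrow0 .
\]

\emph{Step 4: conclusion.}
The random density $\overline p_t$ is defined by the law of $(Z,Y)$ alone, and this law is common to the two models. So the last display also holds with $p'$ in place of $p$. The triangle inequality gives $\mathsf d(p,p')=0$. The infimum defining $\mathsf d(p,p')$ is attained, since the distance is continuous in $a$ and tends to $\sqrt2$ at infinity.
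\end{proof}

\section*{Appendix B}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{theorem}{0}

We now prove Proposition \ref{unique}. As $p$ and $p'$ are centred, it suffices to show that one is a translate of the other.

\paragraph{The case $x\in\cR_0$.}
Let $x^*$ be a limit point of $x$. Take weights of kind (iii) whose defining function is positive at $x^*$, so that $\sum a_i=\infty$. By (\ref{test}) with $T=1$, the weighted empirical law of the residuals of $f$ converges weakly to $p$. For a bounded Lipschitz function $\phi$, we have $\phi(x_{i+1})=\phi(f(x^*)+e_{i+1})+O(\rho)$ whenever $a_i>0$. So all limit points of $\sum_{i\le N}a_i\phi(x_{i+1})/\sum_{i\le N}a_i$ are within $O(\rho)$ of $\int\phi(f(x^*)+e)p(e)\,\dd e$. The same is true for $(f',p')$. Letting $\rho\to0$ gives $p(\cdot-f(x^*))=p'(\cdot-f'(x^*))$.

\paragraph{The case $x\in\cR_q$ with $q\ge1$.}
We construct measures to which Lemma \ref{mixture} applies. Let $M$ be such that $(f,p)\in\Theta_M$ passes all the corresponding tests. The tests of kind (i) show that the empirical laws of the residuals converge weakly to $p$. In particular, they are tight. The tests of kind (ii) show that
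\begin{equation}\label{indep}
\frac1N\sum_{i=q}^N\Bigl(\Phi(\omega^i,e_{i+1},\dots,e_{i+T})-\int\Phi(\omega^i,e)\,p^{\otimes T}(e)\,\dd e\Bigr)\longrightarrow0
\end{equation}
for $\Phi=a\otimes b$. By linearity and uniform approximation, this holds for all $\Phi\in C_c(\Omega_{q,M}\times\R^{dT})$. The same statements hold for $(f',p')$.

Choose a subsequence of integers $N$ along which the average in (\ref{return}) has a positive limit. Refine it so that $N^{-1}\sum_{i=q}^N\delta_{\omega^i}$ converges vaguely to a finite measure $\Pi$, and its analogue for $f'$ converges vaguely to $\Pi'$. All limits in $N$ below are along this subsequence.

\medskip\noindent
$\bullet$ \emph{The measure $\Pi$ is not zero.}
We have $\omega^i_t(0)=-e_{i+t+1}$ for $-q<t<0$, and
\[
\omega^i_0(0)=f(x_i)-f(x_{i-q})-e_{i+1-q}.
\]
So $\omega^i$ lies in a fixed compact set whenever $\norm{x_i-x_{i-q}}\le R$ and the last $q$ residuals lie in a fixed ball. By tightness, if the ball is large, the proportion of such indices stays bounded away from zero.

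\medskip\noindent
$\bullet$ \emph{The two mixtures coincide.}
Let $T\ge q$ and $\phi\in C_c(\R^{dT})$. By (\ref{local}), $\phi(y^i_1,\dots,y^i_T)$ is a fixed continuous function of $(\omega^i,e_{i+1},\dots,e_{i+T})$. Multiply this function by a continuous compactly supported cutoff in the residuals. The product has compact support in $\Omega_{q,M}\times\R^{dT}$. Indeed, for $0\le t<q$,
\[
\norm{\omega_t(0)}\le\norm{y_{t+1}}+\norm{e_{t+1}}+M\norm{y_t}
\quad\text{if}\quad y_{t+1}=\omega_t(y_t)+e_{t+1}.
\]
Apply (\ref{indep}) to the product and use vague convergence. Then let the cutoff increase to one, which is allowed by the tightness of the residuals. We obtain
\begin{equation}\label{pathlaw}
\lim_N\frac1N\sum_{i=q}^N\phi(y^i_1,\dots,y^i_T)=\int\phi(Y_1,\dots,Y_T)\,\dd Q,
\qquad Q=\int P_{\omega,p}\,\Pi(\dd\omega).
\end{equation}
The left-hand side depends only on $x$. Hence $Q=\int P_{\omega,p'}\,\Pi'(\dd\omega)$ as well. In particular, $\Pi$ and $\Pi'$ have the same mass.

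\medskip\noindent
$\bullet$ \emph{The differences $D_t=Y_t-Y_{t-q}$, $t\ge1$, are stationary under $Q$.}
The map $(Y_1,\dots,Y_T)\mapsto(D_1,\dots,D_T)$ is a linear bijection, and $y^i_t-y^i_{t-q}=x_{i+t}-x_{i+t-q}$. So by (\ref{pathlaw}), for $T\ge q$, the image of $Q$ under $(D_1,\dots,D_T)$ is the vague limit of the empirical laws of $T$ consecutive terms of $(x_i-x_{i-q})$. For nonnegative $\phi\in C_c(\R^{dT})$ and $\chi\in C_c(\R^d)$ with $\chi\le1$, it follows that
\[
\int\chi(D_1)\,\phi(D_2,\dots,D_{T+1})\,\dd Q\le\int\phi(D_1,\dots,D_T)\,\dd Q .
\]
Let $\chi$ increase to one. The image of $Q$ under $(D_2,\dots,D_{T+1})$ is then dominated by its image under $(D_1,\dots,D_T)$. They have the same finite mass, so they are equal.

\medskip\noindent
$\bullet$ \emph{The growth is subexponential.}
Normalize $\Pi$, $\Pi'$ and $Q$ to probability measures. For $t\ge q$, periodicity of $\omega$ gives
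$\norm{D_{t+1}}\le M\norm{D_t}+\norm{\eps_{t+1}}+\norm{\eps_{t+1-q}}$.
So the stationary sequence $J_t=\log(1+\norm{D_t})$ satisfies
\[
J_{t+1}-J_t\le\log M+\log\bigl(1+\norm{\eps_{t+1}}+\norm{\eps_{t+1-q}}\bigr).
\]
Its increments thus have an integrable positive part. By Birkhoff's theorem, $J_t/t$ converges almost surely. The limit is zero, because $J_t/t\to0$ in probability by stationarity. Since $\norm{Y_T}\le\sum_{t\le T}\norm{D_t}$, we get $\log(1+\norm{Y_T})=o(T)$ almost surely.

\medskip
Lemma \ref{mixture} now shows that $p'$ is a translate of $p$. \qed

\section*{Appendix C}
\setcounter{section}{3}\setcounter{equation}{0}\setcounter{theorem}{0}

The negative results of Sections 3 and 4 all use one random perturbation. Let $\chi$ be a smooth function supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. Let $(\beta_l)_{l\in\Z^d}$ be independent and uniform on $[0,1]$, independent of the noise, and put
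\[
G(x)=\sin\Bigl(2\pi\sum_{l\in\Z^d}\beta_l\,\chi(x-l)\Bigr)\uu .
\]
Every realization of $G$ is Lipschitz and bounded by one. At each $x$, some coefficient $\chi(x-l)$ equals one, so the sum is uniform modulo one. The law $\nu$ of $G(x)$ therefore does not depend on $x$. It is symmetric and nondegenerate.

Call a sequence \emph{separated} if $|x_i-x_j|_\infty\ge2$ for all $i\ne j$. The values of $G$ along such a sequence involve disjoint sets of $\beta_l$, and so are independent. Throughout this appendix, $X_0=0$.

\begin{lemma}\label{hide}
Let $p$ be a bounded density with a finite second moment, and let $p_0=p*\nu$. Suppose that, in the model $(f_0,p_0)$, the path is separated with positive probability. Then no sequence of estimators is consistent both in this model and in all the models $(f_0+G,p)$.
\end{lemma}

\begin{proof}
Let $P_0$ be the law of the path in the model $(f_0,p_0)$, and $\overline P$ the average over $G$ of its laws in the models $(f_0+G,p)$. At a separated point $(x_0,\dots,x_n)$, the density of the sample under $\overline P$ is
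\[
\E\prod_{i<n}p\bigl(x_{i+1}-f_0(x_i)-G(x_i)\bigr)=\prod_{i<n}p_0\bigl(x_{i+1}-f_0(x_i)\bigr),
\]
which is its density under $P_0$. Also $p_0\ne p$, since their covariances differ. Consider the event that the sample is separated and the estimator is within $\norm{p-p_0}_\infty/2$ of $p_0$. It has the same probability under $P_0$ and $\overline P$. Consistency at $(f_0,p_0)$ would keep this probability away from zero. Consistency at every $(f_0+G,p)$ would make it tend to zero, by dominated convergence.
\end{proof}

\paragraph{Proof of necessity in Theorem \ref{linear}.}
Suppose that (\ref{roots}) fails. Then $A$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$ which is not a root of unity, or is a root of unity but is not semisimple. There is a nonzero complex-valued linear form $z$ on $\R^d$ with $z\circ A=\lambda z$. In the second case, we choose it together with a form $w$ such that $w\circ A=\lambda w+z$. Scale the forms so that their norms are at most one.

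For some $\kappa\in(0,1)$, we claim that
\begin{equation}\label{move}
\norm{A^kx-x}\ge\kappa^k|z(x)|\qquad(k\ge1,\ x\in\R^d).
\end{equation}
If $\lambda^k\ne1$, use $z(A^kx-x)=(\lambda^k-1)z(x)$, together with (\ref{dioph}) when $|\lambda|=1$ and $|\lambda^k-1|\ge|\lambda|-1$ otherwise. If $\lambda^k=1$, use $|w(A^kx-x)|=k|z(x)|$.

We add to $A$ a bounded outward push. Let $\iota$ be a real-linear right inverse of $z:\R^d\to z(\R^d)$, and put
\[
f_0(x)=Ax+c\,\iota\Bigl(\frac{z(Ax)}{\max(1,|z(Ax)|)}\Bigr).
\]
Then $f_0$ and all the $f_0+G$ belong to $\cC(A)$. Let $p$ be standard Gaussian and consider the model $(f_0,p*\nu)$. Choose $c\ge2$ so large that
\[
\E\,e^{\norm{\eps_1}-c/2}\le1\quad\text{and}\quad c\ge32\log\Gamma,
\qquad\text{where }\Gamma=\max(1+\norm{A},1/\kappa).
\]
Put $v_m=2\log(2m)$. By the maximal inequality for nonnegative supermartingales, the event
\begin{equation}\label{good}
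\sum_{i=m+1}^{m+k}\norm{\eps_i}\le\frac{ck}2+v_m\quad\text{for all }m,k\ge1
\end{equation}
has probability at least $1-\sum_m(2m)^{-2}>0$. It is independent of $X_1$. So for every $B\ge4$, with positive probability, (\ref{good}) holds and $|z(X_1)|\ge B$. We show that the path is then separated if $B$ is large. It suffices to bound all Euclidean distances below by $D=2\sqrt d$.

Write $z_m=z(X_m)$. If $|z_m|\ge1$, then $|z_{m+1}|\ge|z_m|+c-\norm{\eps_{m+1}}$. By induction and (\ref{good}), for all $m,k\ge1$,
\begin{equation}\label{radial}
|z_m|\ge B+m-3,\qquad |z_{m+k}|-|z_m|\ge\frac{ck}2-v_m .
\end{equation}
This settles the distances to $X_0$, and the distance between $X_m$ and $X_{m+k}$ when $ck/2\ge v_m+D$.

Suppose that $ck/2<v_m+D$. Below, $C$ denotes constants independent of $m$, $k$ and $B$. By the choice of $c$, $\Gamma^k\le Cm^{1/8}$. Iterating the recursion and using (\ref{good}),
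\[
\norm{X_{m+k}-A^kX_m}\le\Gamma^k\Bigl(ck\norm{\iota}+\frac{ck}2+v_m\Bigr)\le Cm^{1/4}.
\]
With (\ref{move}) and (\ref{radial}), this gives
\[
\norm{X_{m+k}-X_m}\ge C^{-1}m^{-1/8}(B+m-3)-Cm^{1/4}.
\]
For $B$ large, the right-hand side is at least $D$ for all $m\ge1$. Lemma \ref{hide} concludes the proof. \qed

\paragraph{Proof of necessity in Theorem \ref{drift}.}
Let $\psi$ be unbounded. Choose a nondecreasing, unbounded Lipschitz function $h:\R\to[4,\infty)$ with $h(t)\le4\psi(|t|)$. Put $f_0(x)=x+h(x^{(1)})\uu$ and $b_n=h(2n)-3$, so that $1\le b_n\to\infty$.

Let $\phi$ be a symmetric Lipschitz density, positive on the open unit ball and zero elsewhere. Take $p=\sum_{k\ge1}c_kk^{-d}\phi(\cdot/k)$, where the $c_k$ are positive, sum to one and satisfy
\[
\sum_kc_k\bigl(k^2+\#\{n:b_n<k\}\bigr)<\infty .
\]
Then $p$ and $p*\nu$ satisfy [H2]. The $p$-probabilities of the sets $\{y^{(1)}<-b_n\}$ are summable and at most $1/2$. Hence, in the model $(f_0,p*\nu)$, with positive probability
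\[
\eps_{n+1}^{(1)}\ge-b_n-1=2-h(2n)\quad\text{for all }n\ge0 .
\]
On this event, induction gives $X_n^{(1)}\ge2n$ and $X_{n+1}^{(1)}\ge X_n^{(1)}+2$. The path is separated, and Lemma \ref{hide} applies. \qed

\paragraph{Proof of Proposition \ref{nopred}.}
Take $f(x)=x+4\uu+G(x)$, and average over $G$. Let $E_i$ be the event that $X_i^{(1)}\ge X_j^{(1)}+2$ for all $j<i$. We have
\[
X_i^{(1)}-X_{i-k}^{(1)}\ge3k+\sum_{l=i-k+1}^i\eps_l^{(1)}.
\]
So $E_i$ has probability at least $\pi_0$, where $\pi_0>0$ is the probability that a standard Gaussian random walk stays above $-k$ at every time $k\ge1$.

On $E_i$, the likelihood of $X_0,\dots,X_i$ involves none of the $\beta_l$ that determine $G(X_i)$. The conditional law of $G(X_i)$ given these observations is then $\nu$. Put $\vartheta=\int\cos(y^{(1)})\,\nu(\dd y)\in(0,1)$. Conditioning on the observations and taking moduli of characteristic functions,
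\[
\E\cos\bigl((X_{i+1}-F_i)^{(1)}\bigr)\le e^{-1/2}\bigl(1-\pi_0(1-\vartheta)\bigr).
\]
By dominated convergence, there is a realization of $G$ for which the average $n^{-1}\sum_{i<n}\cos((X_{i+1}-F_i)^{(1)})$ does not converge in probability to $e^{-1/2}=\int\cos(y^{(1)})p(y)\,\dd y$.

If the average prediction error tended to zero, it would so converge by the law of large numbers. If $\widetilde p_n$ converged uniformly to $p$, it would also converge in $L^1$, and the average differs from $\int\cos(y^{(1)})\widetilde p_n(y)\,\dd y$ by $o(1)$. Both possibilities are therefore excluded. \qed

\section*{Appendix D}
\setcounter{section}{4}\setcounter{equation}{0}\setcounter{theorem}{0}

It remains to prove Theorem \ref{rate}. Constants depend only on $d$, $K$ and $L$. Note that $n\delta^{d+4}=1$.

\paragraph{Upper bound.}
Put $m_n=n^{-1}\sum_{i=1}^{n-2}p(\theta_i)\theta_i^{(1)}$. By the definition of $\mathcal B$, it is bounded below by a positive constant. We claim that
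\begin{equation}\label{claim}
\E(U_n-m_n)^2+\E(V_n-m_n/\sigma^2)^2=O(\delta^4).
\end{equation}
Each of these two differences has the form $n^{-1}\sum\zeta_i$, where $\zeta_i$ is $\F_{i+2}$-measurable. Also $\E\zeta_i^2=O(\delta^{-d})$, since $h^{d+2}=\delta^d$. The variables $\zeta_i-\E[\zeta_i|\F_{i-1}]$ are orthogonal when their indices differ by at least $3$. Their average thus has second moment $O(1/(n\delta^d))=O(\delta^4)$. So it suffices to show that $\E[\zeta_i|\F_{i-1}]=O(\delta^2)$.

For $V_n$, Taylor's formula gives
\[
\E\bigl[h^{-d-1}L(\Delta_{i+1}/h)\,\big|\,\F_i\bigr]
=\frac1h\int L(u)\,p(hu-\theta_i)\,\dd u=\frac{p(\theta_i)\theta_i^{(1)}}{\sigma^2}+O(h^6),
\]
and $h^6\le\delta^2$.

For $U_n$, the symmetry of $K$ and the Lipschitz property of $g$ give
\begin{align*}
\E\bigl[K_\delta(\Delta_{i+1})\Delta_{i+2}^{(1)}\,\big|\,\F_i\bigr]
&=\int K_\delta(u)\,p(u-\theta_i)\,g^{(1)}(X_i+u)\,\dd u\\
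&=p(\theta_i)\theta_i^{(1)}+B(X_i)+O(\delta^2),
\end{align*}
where $B(x)=p(g(x))\int K_\delta(u)\bigl(g^{(1)}(x+u)-g^{(1)}(x)\bigr)\dd u$. The term $B(X_i)$ is only $O(\delta)$, but the previous innovation smooths it. Let $\rho(x)=p(x-f(X_{i-1}))\,p(g(x))$. Symmetrizing with the change of variables $(x,u)\mapsto(x+u,-u)$, we get
\[
\E[B(X_i)|\F_{i-1}]=-\frac12\iint K_\delta(u)\bigl(\rho(x+u)-\rho(x)\bigr)\bigl(g^{(1)}(x+u)-g^{(1)}(x)\bigr)\dd x\,\dd u .
\]
This is $O(\delta^2)$, because $\int|\rho(x+u)-\rho(x)|\,\dd x\le C\norm{u}$. So (\ref{claim}) holds.

Finally, $|\widehat\sigma_n^2-\sigma^2|\,|V_n|\le|U_n-\sigma^2V_n|$ and $|\widehat\sigma_n^2-\sigma^2|\le1$. Therefore
\[
|\widehat\sigma_n^2-\sigma^2|\,\frac{m_n}{\sigma^2}\le|U_n-\sigma^2V_n|+\Bigl|V_n-\frac{m_n}{\sigma^2}\Bigr|,
\]
and (\ref{claim}) gives $\E|\widehat\sigma_n^2-\sigma^2|=O(\delta^2)$.

\paragraph{Lower bound.}
We use moment matching as in \cite{WBCL,SGWH}. Since the design is generated by the observations, we compare the laws one step at a time.

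Let $\chi(x)=\prod_{k=1}^d\cos(\pi x^{(k)}/2)$ on $[-1,1]^d$ and $\chi=0$ elsewhere, so that $\sum_{l\in\Z^d}\chi(x-l)^2=1$. Let $(\xi_l)_{l\in\Z^d}$ be independent vectors of $\R^d$. Their coordinates are i.i.d., with a finitely supported law having the same moments as $\mathcal N(0,1)$ up to order $d+1$. Such a law is given by Gauss--Hermite quadrature. Put
\[
H(x)=\sum_l\chi(x/\delta-l)\,\xi_l,\qquad\tau=c_0\delta .
\]
For each $x$, the vector $H(x)$ has the moments of $\mathcal N(0,\Id)$ up to order $d+1$. If $c_0\le1/2$ is small enough, depending only on $d$, then $\tau H$ is $1$-Lipschitz and bounded by one.

Let $P_0$ be the law of the sample for $g=2\uu$ and $\sigma^2=1+\tau^2$. Let $\overline P$ be its law for $g=2\uu+\tau H$ and $\sigma^2=1$, averaged over $\xi$. All these models are admissible. Write $\eta_i=\Delta_i-2\uu$.

Under $\overline P$, let $\pi_i$ be the conditional law of $H(X_i)$ given $X_0,\dots,X_i$. Let $\pi_i^0$ be the prior law of $H(x)$, evaluated at $x=X_i$. For a signed measure $\mu$, put $\Phi_\mu=\int\varphi_1(\cdot-\tau v)\,\mu(\dd v)$. Given the past, $\eta_{i+1}$ has density $\Phi_{\pi_i}$ under $\overline P$ and density $\Phi_{\mathcal N(0,\Id)}=\varphi_{1+\tau^2}$ under $P_0$. A Gaussian computation gives
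\begin{equation}\label{chi}
\int\frac{\Phi_\mu^2}{\varphi_1}=\iint e^{\tau^2v\cdot v'}\mu(\dd v)\,\mu(\dd v').
\end{equation}
Expand the exponential. For $\mu=\pi_i^0-\mathcal N(0,\Id)$, the terms of order at most $d+1$ vanish, so (\ref{chi}) is $O(\tau^{2d+4})$. For $\mu=\pi_i-\pi_i^0$, which has mass zero and bounded support, it is $O(\tau^2\norm{\pi_i-\pi_i^0}_{TV}^2)$.

To bound this distance, note that the likelihood of the past is $\prod_{j<i}\varphi_1(\eta_{j+1}-\tau H(X_j))$. The $\xi_l$ that determine $H(X_i)$ appear only in the factors with $|X_j-X_i|_\infty<2\delta$. Changing them alters the log-likelihood by at most $C\tau S_i$, where
\[
S_i=\sum_{j<i}S_{ij},\qquad S_{ij}=(1+\norm{\eta_{j+1}})\,\ind_{\{|X_j-X_i|_\infty<2\delta\}} .
\]
Their posterior density with respect to their prior is therefore at least $e^{-C\tau S_i}$. Hence $\norm{\pi_i-\pi_i^0}_{TV}\le C\tau S_i$.

We now bound $\overline\E S_i^2$. The variable $S_{i,i-1}$ is bounded, and nonzero with probability $O(\delta^d)$. Let $j=i-k$ with $k\ge2$. Since $\varphi_1(y)\le Ce^{y^{(1)}}$, the conditional probability of $\{|X_j-X_i|_\infty<2\delta\}$ given $\xi$ and $\F_{i-1}$ is at most
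\[
C\delta^d\exp\bigl(X_j^{(1)}-X_{i-1}^{(1)}\bigr)\le C\delta^d\exp\Bigl(-(k-1)-\sum_{l=j+1}^{i-1}\eps_l^{(1)}\Bigr).
\]
Using $\norm{\eta_{j+1}}\le1+\norm{\eps_{j+1}}$, we get $\overline\E S_{ij}^2\le C\delta^de^{-k/2}$. Minkowski's inequality then gives $\overline\E S_i^2\le C\delta^d$.

The Kullback--Leibler divergence is at most the $\chi^2$ divergence, and $\varphi_1\le2^{d/2}\varphi_{1+\tau^2}$. By the chain rule,
\[
\mathrm{KL}(\overline P\,\|\,P_0)\le Cn\bigl(\tau^{2d+4}+\tau^4\delta^d\bigr)\le Cc_0^4 ,
\]
with $C$ independent of $c_0$. For $c_0$ small, Pinsker's inequality bounds the total variation distance between $\overline P$ and $P_0$ by $1/2$. Every estimator then satisfies
\[
\E_0|\widetilde\sigma_n^2-1-\tau^2|+\overline\E|\widetilde\sigma_n^2-1|\ge\frac{\tau^2}2=\frac{c_0^2}2\,n^{-2/(d+4)} .
\]
This proves the lower bound. Finally, $\norm{\varphi_s-\varphi_t}_\infty$ lies between two constant multiples of $|s-t|$ for $s,t\in[1,2]$. So both bounds carry over to the density. \qed

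\end{document}
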